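# The Exact Minimax Dynamic Regret Rate of Smooth OCO with Periodic Updates: A Spectral Formula for High-Dimensional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret in online convex optimization (OCO) is usually bounded through the path length of a comparator sequence. When a system keeps moving, as a fading channel does, the path length grows linearly, and such bounds do not identify the loss that is unavoidable. We determine this loss exactly. We consider periodic updates with $L$-smooth, $\mu$-strongly convex losses, $0\le\mu<L$, whose gradients are bounded on a compact feasible set. We give an explicit formula for the dimension-free minimax regret per update period, in the limit of many periods. It depends only on $\mu$, $L$, the power spectrum of the comparators, and the mean squared gradient at the comparators. One deterministic algorithm attains it for every spectrum. The algorithm uses one gradient per period, never violates the constraints, and knows none of these quantities. A matching lower bound holds for all randomized algorithms on a ball, to any fixed accuracy, in a dimension logarithmic in the horizon. We also find the exact value when each loss function is fully revealed. It contains the Kolmogorov–Szegő prediction formula as a special case. With one gradient per period, sublinear regret can be guaranteed in all dimensions if and only if the spectrum is singular.

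**Index Terms.** Online convex optimization, dynamic regret, periodic updates, power spectrum, minimax value, massive MIMO.

## I. Introduction

Many communication and control systems hold a decision for one update period, collect feedback, and then decide again. Wang, Dong, Liang, and Boudreau [1] modeled this as OCO with periodic updates and long-term constraints. Their dynamic regret bounds involve the path length of the per-period optimizers and, when enough gradient steps are taken, the accumulated squared gradient $\Pi_\nabla$ at those optimizers. The bounds are sublinear when the system settles down.

A wireless channel does not settle down. Under the Gauss–Markov fading simulated in [1], the optimizers keep moving, so the quantity of interest is the regret per period. Path length is too coarse to determine it. An optimizer that rotates at a constant frequency and one that moves unpredictably can have the same path length. This leaves three questions. What is the smallest achievable regret per period? When is it zero? How much can additional gradient steps reduce it?

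Signal processing describes persistent variation by its power spectrum. For linear prediction under squared error, the Kolmogorov–Szegő formula gives the optimal error as $\exp\int\log\Phi$, where $\Phi$ is the spectral density. We prove the corresponding theorem for adversarial smooth convex losses.

Our contributions are the following.

- **An exact value.** Let $\Phi$ be the spectral density of the comparators, and let $p$ bound $\Pi_\nabla$ per period. For $L$-smooth, $\mu$-strongly convex losses, the dimension-free minimax regret per period tends to $\mathcal R_1(\Phi,p)$ under gradient feedback and to $\mathcal R_\infty(\Phi,p)$ under full feedback. These values are given in (5) and (6).

- **One algorithm for all spectra.** Anchored Spectral Prediction (ASP) attains these values on individual sequences, in every dimension and on every compact convex feasible set (Theorem 1). With gradient feedback it needs no knowledge of $\Phi$, $p$, $\mu$, or $L$.

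- **A matching lower bound.** On a ball, no randomized algorithm improves on these values by a fixed $\varepsilon>0$ once the dimension exceeds $C\log I$. Here $I$ is the number of periods, and $C$ does not depend on $I$. This holds even if the long-term constraints may be violated (Theorem 2).

- **Consequences.** We have $\mathcal R_1=0$ exactly when $\Phi=0$ almost everywhere. For $\mu=0$, both values equal $A\sqrt p+LA^2/2$ with $A=\int\sqrt\Phi$, so further gradient steps give no worst-case gain. For optimizers with zero gradient and a Gauss–Markov spectrum, and $\kappa=L/\mu\ge2$, one gradient per period is within a factor $O(\log^2\kappa)$ of full feedback.

*Organization.* Section II reviews earlier work. Section III gives the model and the formulas. Section IV presents ASP, proves both bounds, and evaluates them. Section V treats massive multiple-input multiple-output (MIMO) precoding, and Section VI concludes.

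*Notations.* Norms are Euclidean, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, $(x)_+=\max\{x,0\}$, and $j=\sqrt{-1}$. An integral with no stated measure is over $\omega\in[-\pi,\pi]$ with respect to $d\omega/2\pi$. The symbol $\asymp$ means equality up to absolute constant factors.

## II. Related Work

Table I compares the closest results with ours.

**Table I. Measures of drift in dynamic regret**

| Reference | Description of the drift | Losses | Type of result |
|---|---|---|---|
| [2]–[6] | Path length | Convex or curved | Orders of growth |
| [1], [7], [8] | Path length of optimizers, or its squared version | Smooth, strongly convex | Orders of growth |
| [10]–[12] | Dynamical model, dictionary, or weighted norm | Convex | Orders of growth |
| [17] | Known quadratic penalty | Squared distance | Minimax strategy |
| This paper | Any power spectrum, unknown | Smooth, $\mu\ge0$ | Exact limit per period |

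### A. Dynamic Regret and Path Length

Path-length bounds originate in [2]. Optimal orders are known for convex losses [3], with refinements for smooth losses [4]. They are also known, up to logarithms, for strongly convex and exp-concave losses [5], [6]. Regret against the optimizers of smooth strongly convex losses was studied in [7], [8], and their tracking error in [9]. These results do not distinguish predictable from unpredictable motion of the same speed.

### B. Structured Comparators and Exact Values

Comparators that follow a dynamical model were considered in [10]. For Lipschitz losses on $\mathbb R^n$, the regret bound of [11] depends on the coefficients of the comparator in a dictionary. With a Fourier dictionary, it anticipates our term $A\sqrt p$ up to logarithms, with the Lipschitz constant in place of $\sqrt p$. Trade-offs between weighted norms of comparators and gradients appear in [12].

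For quadratic losses with a fixed Hessian and a known finite-order drift model, internal-model algorithms track the optimizer exactly [13]. Their convergence rates are studied in [14], [15].

Exact minimax analyses exist for static regret [16], and for squared loss with a quadratic penalty on the comparator [17]. We know of no earlier exact value of dynamic regret for the whole class of smooth, strongly convex losses and an arbitrary spectrum.

### C. Linear Prediction and Other Tools

We use classical prediction theory [18], online learning of linear predictors [19], [20], and a frequency-domain argument of the kind used in $H^\infty$ estimation [21]. The parametric integrals in Lemma 1 also describe the Gaussian rate-distortion function for source-uncorrelated distortion [22].

Lemma 2 combines interpolation inequalities, as in performance estimation [23]. Sharing one gradient among experts with different step sizes follows [24]. Hiding a random direction behind a flat region is a standard device in oracle lower bounds [25].

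## III. Constrained OCO with Periodic Updates and Persistent Drift

### A. OCO Problem Formulation

We use the periodic model of [1]. There are $I$ periods, indexed by $i=0,\dots,I-1$. The decision $x_i\in\mathbb R^n$ is held for the $T_i$ slots of period $i$. The losses of $S_i$ slots $\tau_i^1,\dots,\tau_i^{S_i}$ are reported, and the aggregated loss is
$$F_i=\frac{T_i}{S_i}\sum_{s=1}^{S_i}f_{\tau_i^s}.$$
If every slot is reported, $F_i$ is the total loss of the period.

Decisions must lie in a compact convex set $\mathcal X_0$. They should also satisfy the convex long-term constraints $\sum_iT_i\,g(x_i)\preceq0$. We assume that $\mathcal X=\{x\in\mathcal X_0:g(x)\preceq0\}$ is nonempty.

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient on $\mathbb R^n$, where $0\le\mu<L$. We write $\ell=L-\mu$.

**Assumption 2.** For all $x\in\mathcal X$ and all $i$, we have $\|x\|\le R$ and $\|\nabla F_i(x)\|\le G$.

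If the slot losses have constants $\mu_0$ and $L_0$, one may take $\mu=\mu_0\min_iT_i$ and $L=L_0\max_iT_i$. Thus the upper bounds allow unequal periods. The lower bound is realized with equal periods, by setting $f_t=F_i/T_i$ throughout period $i$.

Under *gradient feedback*, the decision maker observes $d_i=\nabla F_i(x_i)$ after choosing $x_i$. Under *full feedback*, it observes the function $F_i$ and can therefore take any number of gradient steps on it.

### B. Performance Metric

For comparators $u_0,\dots,u_{I-1}\in\mathcal X$, define
$$\mathrm{RE}=\sum_i\big(F_i(x_i)-F_i(u_i)\big),\qquad \Pi_\nabla=\sum_i\|\nabla F_i(u_i)\|^2 .$$
Taking $u_i\in\arg\min_{\mathcal X}F_i$ gives the dynamic regret of [1]. Taking $u_i$ constant gives static regret.

Consider instances indexed by $I\to\infty$, with $\mu,L,R,G$ fixed. The dimension, feasible set, and losses may depend on $I$. Let $\nu$ be a finite even measure on the circle. The instances have *profile* $(\nu,p)$ if, for every $k\ge0$,
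$$\frac1I\sum_{i=0}^{I-1-k}\langle u_i,u_{i+k}\rangle\to r_k:=\int\cos(k\omega)\,d\nu,\qquad \limsup_{I\to\infty}\frac{\Pi_\nabla}{I}\le p. \tag{1}$$
Put $\hat u(\omega)=\sum_iu_ie^{ji\omega}$. The sums in (1) are the Fourier coefficients of the periodogram $\|\hat u\|^2/I$, whose mass is at most $R^2$. Hence the first condition is equivalent to
$$\frac1I\int W\|\hat u\|^2\to\int W\,d\nu\quad\text{for every continuous }W. \tag{2}$$
No stochastic assumption is involved. By weak compactness, every family of instances has a subsequence with a profile.

Let $\Phi$ be the density of the absolutely continuous part of $\nu$. For $\lambda>0$, define the functions
$$\theta_\lambda=\operatorname{arcsinh}\sqrt{\Phi/(4\lambda)},\qquad \sigma_\lambda=e^{-2\theta_\lambda},$$
and the numbers
$$\beta_\lambda=e^{-2\int\theta_\lambda},\qquad \alpha_\lambda=\frac{\lambda(1-\beta_\lambda)^2}{\beta_\lambda},\qquad \chi_\lambda=\lambda\Big(\int\sigma_\lambda-\beta_\lambda\Big).$$
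The spectrum enters our results through
$$\Psi(a,b)=\sup_{\lambda>0}\{a\alpha_\lambda-b\chi_\lambda\}. \tag{3}$$
In the worst-case environment, $\alpha_\lambda$ is the energy of $u_i$ that is revealed in period $i$, and $\chi_\lambda$ is the energy that remains hidden afterward. Lemma 1 evaluates the supremum.

For $\gamma>0$ and $0<\xi\le\ell$, let
$$a_{\gamma,\xi}=L+\gamma+\frac{(\ell-\xi)^2}{4\xi},\qquad b_{\gamma,\xi}=\mu+\frac{(L+\mu-\xi)^2}{4(\xi+\gamma)}-\frac{(\ell-\xi)^2}{4\xi}. \tag{4}$$
We will show that the minimax values under gradient feedback and full feedback are
$$\mathcal R_1(\Phi,p)=\frac12\inf_{\gamma,\xi}\Big\{\frac p\gamma+\Psi(a_{\gamma,\xi},b_{\gamma,\xi})\Big\}, \tag{5}$$
$$\mathcal R_\infty(\Phi,p)=\frac12\inf_{\gamma>0}\Big\{\frac p\gamma+\Psi\Big(L+\gamma,\ \mu+\frac{\mu^2}\gamma\Big)\Big\}. \tag{6}$$

## IV. The Anchored Spectral Prediction (ASP) Algorithm

### A. ASP Algorithm Description

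A gradient step produces a point that carries information about the current comparator. We call it an *anchor*. Online gradient descent plays the latest anchor. ASP instead extrapolates the anchors into *targets* and learns a linear predictor of the targets. The targets are chosen so that predicting them well controls the regret, although the comparators are never observed.

Let $q$ be the smallest power of two that is at least $\max\{2,\ln I\}$. ASP runs one expert for each pair
$$\eta\in\{1/q,2/q,\dots,q\},\qquad\beta\in\{1/q,2/q,\dots,1-1/q\}.$$
There are $N\le q^3$ experts. For full feedback we also use the corrected proximal step
$$Y_\gamma(z;F)=z^++\frac{(L+\gamma)(z-z^+)-\nabla F(z)}{L+\gamma+\mu+\mu^2/\gamma},\qquad z^+=\arg\min_{x\in\mathbb R^n}\Big\{F(x)+\frac\gamma2\|x-z\|^2\Big\}.$$

**Algorithm 1 (ASP).** Each expert starts with $w=0\in\mathbb R^q$ and targets $\zeta_i=0$ for $i<0$. In period $i$:

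1. Each expert forms $\tilde z_i=\sum_{k=1}^qw_k\zeta_{i-k}$ and proposes $z_i=\mathcal P_{\mathcal X}\tilde z_i$.
2. Play the average $x_i$ of the proposals, with weights proportional to $\exp(-\epsilon_0\sum_{i'<i}\langle d_{i'},z_{i'}\rangle)$, where $\epsilon_0=\sqrt{2\ln N/I}/(GR)$. Observe the feedback.
3. Each expert forms its anchor
$$y_i=\begin{cases}\mathcal P_{\mathcal X}\big(\beta z_i+(1-\beta)x_i-\eta d_i\big)&\text{(gradient feedback)},\\ \mathcal P_{\mathcal X}\,Y_{1/\eta}(z_i;F_i)&\text{(full feedback)}.\end{cases}$$
4. Each expert sets $\zeta_i=(y_i-\beta\tilde z_i)/(1-\beta)$ if $\|\tilde z_i\|\le3qR$, and $\zeta_i=0$ otherwise.
5. Each expert takes a gradient step of size $(48q^5R^2\sqrt I)^{-1}$ on $w\mapsto\|\sum_kw_k\zeta_{i-k}-\zeta_i\|^2$. It then projects $w$ onto the ball of radius $\sqrt q$.

**Remark 1.** With gradient feedback, a period costs one gradient, $O(q^4n)$ arithmetic operations, and $O(q^3)$ projections. The inputs are $\mathcal X$, $R$, $G$, and $I$. The full-feedback version also uses $\mu$ and $L$.

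### B. Regret and Constraint Violation Bounds

#### 1) Evaluating the Spectral Functional

If $\Phi=0$ almost everywhere, then $\alpha_\lambda=\chi_\lambda=0$, so $\Psi=0$ and both values vanish. We write $\Phi\ne0$ for the remaining case.

**Lemma 1.** Let $\Phi\ne0$.

(i) The map $\lambda\mapsto\beta_\lambda$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,1)$.

(ii) For each $\lambda$ there is a function $h=\sum_{k\in\mathbb Z}h_ke^{jk\omega}$ with real coefficients such that
$$|h|^2=\Phi,\qquad h_0^2=\alpha_\lambda,\qquad \sum_{k<0}h_k^2=\chi_\lambda .$$

(iii) For $a,b>0$, the supremum in (3) is attained where $\beta_\lambda=a/(a+b)$. At this $\lambda$,
$$\Psi(a,b)=b\lambda\int(1-\sigma_\lambda)=\frac b2\int\Big(\sqrt{\Phi^2+4\lambda\Phi}-\Phi\Big). \tag{7}$$
Moreover, $\Psi(a,0)=aA^2$, where $A=\int\sqrt\Phi$.

*Proof:* Part (i) follows from monotone and dominated convergence. We now drop the subscript $\lambda$.

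For (ii), note that $1\le e^{2\theta}\le2+\Phi/\lambda$. Hence there is an outer function $\psi$ in the Hardy space $H^2$ with $|\psi|=\sqrt\lambda e^\theta$ on the circle and $\psi(0)=\sqrt{\lambda/\beta}$ [27, Ch. 17]. Its coefficients are real because $\Phi$ is even. Its reciprocal is bounded and analytic. Put $h=\psi-\lambda/\bar\psi$. Then $|h|=2\sqrt\lambda\sinh\theta=\sqrt\Phi$ and $h_0=\sqrt{\lambda/\beta}-\sqrt{\lambda\beta}$. The coefficients with negative index come only from $\lambda/\bar\psi$, so
$$\sum_{k<0}h_k^2=\lambda^2\Big(\int|\psi|^{-2}-\psi(0)^{-2}\Big)=\chi .$$

For (iii), choose $\lambda$ with $\beta=a/(a+b)$. Substitution gives $a\alpha-b\chi=b\lambda\int(1-\sigma)$. To compare with another value $\lambda'$, let $h'$ be its function from (ii), and set $\zeta=h_0'/(1-\beta)+\sum_{k>0}h'_ke^{jk\omega}$. Completing the square gives
$$s\|\zeta\|^2-\|\zeta-u\|^2\le\frac{s}{1-s}\|u\|^2\qquad(0\le s<1). \tag{8}$$
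Since $\Phi=\lambda(1-\sigma)^2/\sigma$, we obtain $\sigma|\zeta|^2-|\zeta-h'|^2\le\lambda(1-\sigma)$. This also holds where $\Phi=0$, since both sides vanish there. Furthermore,
$$\int\sigma|\zeta|^2=\lambda\int|\zeta/\psi|^2\ge\frac{\beta\,\alpha_{\lambda'}}{(1-\beta)^2},\qquad \int|\zeta-h'|^2=\frac{\beta^2\alpha_{\lambda'}}{(1-\beta)^2}+\chi_{\lambda'},$$
where the inequality keeps only the constant coefficient of $\zeta/\psi\in H^2$. Thus $\frac ab\alpha_{\lambda'}-\chi_{\lambda'}\le\lambda\int(1-\sigma)$, which proves (7).

Finally, $|h_0|\le\int|h|=A$. As $\lambda\to\infty$, dominated convergence gives $\sqrt{\alpha_\lambda}=2\sqrt\lambda\sinh(\int\theta_\lambda)\to A$. ∎

By (ii), $\alpha_\lambda,\chi_\lambda\in[0,r_0]$. Hence $\Psi$ is Lipschitz, positively homogeneous, nondecreasing in $a$, and nonincreasing in $b$. For fixed $\gamma$, the choice $\xi=\ell$ minimizes $a_{\gamma,\xi}$ and has $b_{\gamma,\xi}\ge0$. The infimum in (5) may therefore be restricted to $b_{\gamma,\xi}\ge0$. We will also use
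$$\chi_\lambda\le\lambda(1-\beta_\lambda)=\frac{\beta_\lambda}{1-\beta_\lambda}\,\alpha_\lambda. \tag{9}$$

#### 2) Bounding the Dynamic Regret from Above

For vectors $d,e,v$ in a Hilbert space, define
$$Q_0=2\langle d,e\rangle-\mu\|e\|^2-\frac{\|v\|^2}\ell,\qquad Q_1=\langle v,e\rangle-\frac{\|v\|^2}\ell,\qquad Q_2=\|d-\mu e-v\|^2 .$$
Let $a,b$ be as in (4), and put $M=(L+\mu-\xi)/2$ and $\eta_*=1/(\xi+\gamma+M)$. Then $a+b=(\xi+\gamma+M)^2/(\xi+\gamma)$. Completing the square in $v$ gives
$$\begin{aligned}\max_v\Big\{Q_0+\Big(\frac\ell\xi-1\Big)Q_1-\frac{Q_2}\gamma\Big\}&=2\langle d,e\rangle-\Big(\mu-\frac{(\ell-\xi)^2}{4\xi}\Big)\|e\|^2-\frac{\|d-Me\|^2}{\xi+\gamma}\\&=a\|e\|^2-(a+b)\|e-\eta_*d\|^2 .\end{aligned} \tag{10}$$
The maximizer lies in the span of $d$ and $e$. This identity is used in both the upper and the lower bound.

**Lemma 2.** Let $F$ satisfy Assumption 1. For all $x,u\in\mathbb R^n$,
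$$2\big(F(x)-F(u)\big)\le\frac{\|\nabla F(u)\|^2}\gamma+a\|x-u\|^2-(a+b)\|y-u\|^2 \tag{11}$$
in each of the following cases:

(i) $(a,b)=(a_{\gamma,\xi},b_{\gamma,\xi})$ and $y=x-\eta_*\nabla F(x)$;

(ii) $(a,b)=(L+\gamma,\ \mu+\mu^2/\gamma)$ and $y=Y_\gamma(x;F)$.

*Proof:* A convex function $\varphi$ with an $\ell$-Lipschitz gradient satisfies [28, Thm. 2.1.5]
$$\varphi(x')\ge\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle+\frac{\|\nabla\varphi(x')-\nabla\varphi(x)\|^2}{2\ell}. \tag{12}$$
Write $s=\nabla F(u)$ and $e=x-u$.

For (i), put $d=\nabla F(x)$ and $v=d-s-\mu e$, so that $Q_2=\|s\|^2$. Applying (12) to $F-\frac\mu2\|\cdot\|^2$ gives $2(F(x)-F(u))\le Q_0$. Adding the same inequality with $x$ and $u$ exchanged gives $Q_1\ge0$. Now use (10).

For (ii), let $x^+$ be the proximal point, so that $\nabla F(x^+)=\gamma(x-x^+)$. Put
$$\delta=u-x^+,\qquad\Delta=s-\nabla F(x^+)-\mu\delta,\qquad c=(L+\gamma)(x-x^+)-\nabla F(x).$$
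Strong convexity gives $\langle\Delta,\delta\rangle\ge0$. Applying (12) to $\frac L2\|\cdot\|^2-F$ gives
$$2(F(x)-F(u))\le2\langle s,e\rangle+L\|e\|^2-\|\ell\delta-c-\Delta\|^2/\ell .$$
Since $s-\gamma e=(\mu+\gamma)\delta+\Delta$, the right side equals $\|s\|^2/\gamma+a\|e\|^2-E$, where
$$\begin{aligned}E&=\frac{\|(\mu+\gamma)\delta+\Delta\|^2}\gamma+\frac{\|\ell\delta-c-\Delta\|^2}\ell\\&=(a+b)\|\delta\|^2-2\langle\delta,c\rangle+\frac{2\mu}\gamma\langle\delta,\Delta\rangle+\frac{\|\Delta\|^2}\gamma+\frac{\|c+\Delta\|^2}\ell .\end{aligned}$$
The last two terms sum to at least $\|c\|^2/(\ell+\gamma)\ge\|c\|^2/(a+b)$. Hence $E\ge(a+b)\|\delta-c/(a+b)\|^2=(a+b)\|u-y\|^2$. ∎

The usual analysis telescopes the last two terms of (11) and pays for the path length. The next lemma bounds their sum by a weighted periodogram.

Call a real polynomial $B$ *$\beta$-admissible* if $B(0)=1$ and $\beta|B|^2<1$ on the unit circle. For such $B$, define the continuous weight
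$$W_B(\omega)=\frac{\beta|B(e^{j\omega})|^2}{1-\beta|B(e^{j\omega})|^2}.$$

**Lemma 3.** For each expert, all comparators in $\mathcal X$, and every $\beta$-admissible $B$ of degree at most $q$,
$$\sum_i\big(\beta\|z_i-u_i\|^2-\|y_i-u_i\|^2\big)\le(1-\beta)\int W_B\|\hat u\|^2+12q^6R^2\sqrt I .$$

*Proof:* For any vectors $z,\zeta,u$,
$$\beta\|z-u\|^2-\|\beta z+(1-\beta)\zeta-u\|^2=(1-\beta)\big(\beta\|z-\zeta\|^2-\|\zeta-u\|^2\big). \tag{13}$$
We claim that
$$\beta\|z_i-u_i\|^2-\|y_i-u_i\|^2\le(1-\beta)\big(\beta\|\tilde z_i-\zeta_i\|^2-\|\zeta_i-u_i\|^2\big). \tag{14}$$
If $\|\tilde z_i\|\le3qR$, this follows from (13) and $\|z_i-u_i\|\le\|\tilde z_i-u_i\|$. Otherwise $\zeta_i=0$. The left side is then at most $4R^2$. The right side is at least $(9q/2-1)R^2$, because $\beta(1-\beta)\ge1/(2q)$. This proves (14).

All targets have norm at most $Z=4q^2R$, so $\|\tilde z_i\|\le qZ$. The gradients in Step 5 therefore have norm at most $2(q+1)\sqrt qZ^2\le3q^{3/2}Z^2$. The coefficients of $B$ satisfy $\sum_kB_k^2\le1/\beta\le q$, so $w_k=-B_k$ is feasible in Step 5. The regret bound for projected online gradient descent [2] gives
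$$\sum_i\|\tilde z_i-\zeta_i\|^2\le\sum_i\Big\|\sum_{k\ge0}B_k\zeta_{i-k}\Big\|^2+48q^6R^2\sqrt I .$$
Extend $\zeta_i$ and $u_i$ by zero outside $0\le i<I$. By Parseval's identity and (8),
$$\sum_{i=0}^{I-1}\Big(\beta\Big\|\sum_{k\ge0}B_k\zeta_{i-k}\Big\|^2-\|\zeta_i-u_i\|^2\Big)\le\int\big(\beta|B|^2\|\hat\zeta\|^2-\|\hat\zeta-\hat u\|^2\big)\le\int W_B\|\hat u\|^2 .$$
Sum (14) and use $\beta(1-\beta)\le1/4$. ∎

**Lemma 4.** For every $\beta\in(0,1)$,
$$\inf_{B\ \beta\text{-admissible}}(1-\beta)\int W_B\,d\nu\le\Psi(\beta,1-\beta).$$

*Proof:* Fix $\varepsilon>0$. Suppose first that $\Phi\neq0$. Choose $\lambda$ with $\beta_\lambda=\beta$, and put $W_0=\sigma_\lambda/(1-\sigma_\lambda)\in(0,\infty]$. With the convention $0\cdot\infty=0$, Lemma 1 gives
$$\int\log(1+1/W_0)=\log(1/\beta),\qquad(1-\beta)\int\Phi W_0=\Psi(\beta,1-\beta).$$
Let $W=\min\{W_0+\varepsilon,K\}$ for a large constant $K$. If $\Phi=0$, let $W=K$ instead. In either case, redefine $W=\varepsilon$ on an even Lebesgue-null set that carries the singular part of $\nu$. For $K$ large enough,
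$$\int\log\frac W{1+W}>\log\beta,\qquad\int W\,d\nu<\frac{\Psi(\beta,1-\beta)}{1-\beta}+\varepsilon(r_0+1). \tag{15}$$

Approximate $W$ in $L^1(d\omega+d\nu)$ by even continuous functions with values in $[\varepsilon,K]$. Then approximate $W/(1+W)$ uniformly by even trigonometric polynomials. Both inequalities in (15) are strict, so we may assume that $W/(1+W)$ is an even trigonometric polynomial with values in $(0,1)$.

By the Fejér–Riesz theorem, $W/(1+W)=|\tilde B|^2$ for a real polynomial $\tilde B$ with no zeros in the closed unit disc. Jensen's formula and (15) give $\tilde B(0)^2>\beta$. Thus $B=\tilde B/\tilde B(0)$ is admissible and $W_B\le W$. Let $\varepsilon\to0$. ∎

**Theorem 1.** Under Assumptions 1 and 2, ASP satisfies $x_i\in\mathcal X$ in every period, so it never violates the long-term constraints. For every family of instances with profile $(\nu,p)$,
$$\limsup_{I\to\infty}\frac{\mathrm{RE}}I\le\begin{cases}\mathcal R_1(\Phi,p)&\text{under gradient feedback},\\ \mathcal R_\infty(\Phi,p)&\text{under full feedback}.\end{cases}$$

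*Proof:* Each $x_i$ is a convex combination of points of $\mathcal X$.

Every fixed pair of dyadic rationals $\eta>0$ and $\beta\in(0,1)$ is an expert for all large $I$. Every fixed polynomial eventually has degree at most $q$. For such an expert, Lemma 3, (2), and Lemma 4 give
$$\limsup_{I\to\infty}\frac1I\sum_i\big(\beta\|z_i-u_i\|^2-\|y_i-u_i\|^2\big)\le\Psi(\beta,1-\beta). \tag{16}$$
The exponential-weights bound [26, Thm. 2.2] gives
$$\sum_i\langle d_i,x_i-z_i\rangle\le GR\sqrt{2I\ln N}=o(I). \tag{17}$$

*Gradient feedback.* Apply (13) with $\zeta=x_i-\eta d_i/(1-\beta)$, once at $z=x_i$ and once at $z=z_i$. Subtract the two identities. Since projecting the anchor does not increase its distance to $u_i$, we get
$$\beta\|x_i-u_i\|^2-\|x_i-\eta d_i-u_i\|^2\le\beta\|z_i-u_i\|^2-\|y_i-u_i\|^2+2\beta\eta\langle d_i,x_i-z_i\rangle .$$
Together with (16) and (17), this yields
$$\limsup_{I\to\infty}\frac1I\sum_i\big(\beta\|x_i-u_i\|^2-\|x_i-\eta d_i-u_i\|^2\big)\le\Psi(\beta,1-\beta). \tag{18}$$
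The vectors in (18) are uniformly bounded, and $\Psi$ is continuous. Hence (18) extends to all $\eta>0$ and $\beta\in(0,1]$.

Fix $(\gamma,\xi)$ with $b\ge0$. Sum Lemma 2(i), and apply (18) with $\eta=\eta_*$ and $\beta=a/(a+b)$. By homogeneity of $\Psi$,
$$\limsup_{I\to\infty} 2\,\mathrm{RE}/I\le p/\gamma+\Psi(a,b).$$
Taking the infimum proves the first bound.

*Full feedback.* Let $\gamma=1/\eta$ with $\eta$ dyadic, and take $(a,b)$ from Lemma 2(ii). Convexity gives $F_i(x_i)\le F_i(z_i)+\langle d_i,x_i-z_i\rangle$. Apply Lemma 2(ii) at $z_i$, then use (16) and (17), and let the dyadic $\beta$ tend to $a/(a+b)$. This again gives $\limsup2\,\mathrm{RE}/I\le p/\gamma+\Psi(a,b)$. These values of $\gamma$ are dense, so the second bound follows. ∎

#### 3) Bounding the Dynamic Regret from Below

We first construct a hard environment in a Hilbert space and then embed it at random in $\mathbb R^n$.

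A *design* consists of a real Hilbert space, a unitary operator $U$, a closed subspace $\mathcal V\subseteq U\mathcal V$, and vectors $u,d,v$ such that
$$\langle U^ku,u\rangle=r_k\ \text{ for all }k,\qquad d\in U\mathcal V\cap\mathcal V^\perp,\qquad v\in\mathcal V^\perp .$$
Here $U$ advances time by one period, and $\mathcal V$ contains everything revealed so far. Put $c=\mathcal P_{\mathcal V}u$ and $e=u-c$, and evaluate $Q_0,Q_1,Q_2$ at $(d,e,v)$.

A design is *transparent* if $v=\ell(\mathcal P_{U\mathcal V}u-c)$. In that case $v\in U\mathcal V$ and $Q_1=0$.

**Lemma 5.** Let $\Phi\ne0$ and $\varepsilon>0$. There is a design with
$$Q_1>0,\qquad Q_2<p+\varepsilon,\qquad Q_0>2\mathcal R_1(\Phi,p)-\varepsilon .$$
There is also a transparent design with $Q_2<p+\varepsilon$ and $Q_0>2\mathcal R_\infty(\Phi,p)-\varepsilon$.

*Proof:* Take the orthogonal sum of two designs, and scale their vectors by $\sqrt t$ and $\sqrt{1-t}$. The result is a design, and it is transparent if both summands are. Hence the attainable triples $(Q_0,Q_1,Q_2)$ form a convex set in either class.

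For each $\lambda$ we construct $U$, $\mathcal V$, and $u$ as follows. Let $(\phi_k)_{k\in\mathbb Z}$ be orthonormal, with $U\phi_k=\phi_{k+1}$. Adjoin an orthogonal space $\mathcal H_{\rm s}=U\mathcal H_{\rm s}$ containing a vector $u_{\rm s}$ whose spectral measure is the singular part of $\nu$. With $h$ from Lemma 1(ii), set
$$u=\sum_kh_k\phi_{-k}+u_{\rm s},\qquad\mathcal V=\overline{\operatorname{span}}\{\phi_k:k<0\}\oplus\mathcal H_{\rm s}.$$
Then $u$ has the required correlations. Moreover, $e=h_0\phi_0+e'$, where $e'\perp\phi_0$, $h_0^2=\alpha_\lambda>0$, and $\|e'\|^2=\chi_\lambda$. The vector $d$ can be any multiple of $\phi_0$.

Choose $v=\ell h_0\phi_0/2$ and $d=\mu h_0\phi_0+v$. Then $Q_1=\ell\alpha_\lambda/4>0$ and $Q_2=\mu^2\chi_\lambda\le\mu^2\lambda$. For small $\lambda$, this is strictly feasible for the constraints $Q_1\ge0$ and $Q_2\le p+\varepsilon$.

Let $Q^*$ be the supremum of $Q_0$ under these constraints. By convexity, strictly feasible designs have the same supremum. It thus suffices to show $Q^*\ge2\mathcal R_1$, and we may assume $Q^*<\infty$. Lagrange duality gives $m_1,m_2\ge0$ such that every design satisfies
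$$Q_0+m_1Q_1-m_2(Q_2-p-\varepsilon)\le Q^* .$$
We have $m_2>0$, since otherwise the left side is unbounded in $d$. Put $\gamma=1/m_2$ and $\xi=\ell/(1+m_1)$. For each $\lambda$, choose $d=h_0\phi_0/\eta_*$ and the maximizing $v$ in (10). This gives
$$(p+\varepsilon)/\gamma+a_{\gamma,\xi}\,\alpha_\lambda-b_{\gamma,\xi}\,\chi_\lambda\le Q^* .$$
The supremum over $\lambda$ shows that $Q^*\ge2\mathcal R_1$.

For transparent designs, $v=\ell h_0\phi_0$, and the only constraint is $Q_2\le p+\varepsilon$. It holds strictly for $d=Lh_0\phi_0$ and small $\lambda$. As before, its multiplier is some $1/\gamma>0$. The choice $d=(L+\gamma)h_0\phi_0$ gives
$$Q_0-Q_2/\gamma=(L+\gamma)\alpha_\lambda-(\mu+\mu^2/\gamma)\chi_\lambda .$$
Hence the supremum over feasible transparent designs is at least $2\mathcal R_\infty$. ∎

**Theorem 2.** Let $\Phi\ne0$, $p\ge0$, $\sqrt{r_0}<R\le R_0$, and $\varepsilon>0$. Write $\mathcal R$ for $\mathcal R_1(\Phi,p)$ under gradient feedback and for $\mathcal R_\infty(\Phi,p)$ under full feedback. There is a constant $C=C(\mu,L,\nu,p,R,R_0,\varepsilon)$ with the following property.

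Let $I\ge2$ and $n\ge C\log I$. Let $\mathcal X$ and $\mathcal X_0$ be the centered balls of radii $R$ and $R_0$ in $\mathbb R^n$. For every randomized algorithm with decisions in $\mathcal X_0$, there are fixed losses satisfying Assumption 1 and fixed comparators in $\mathcal X$ such that, for all $i,i'$,
$$|\langle u_i,u_{i'}\rangle-r_{i-i'}|\le\varepsilon,\qquad\|\nabla F_i(u_i)\|^2\le p+\varepsilon,\qquad \mathbb E[\mathrm{RE}]\ge(\mathcal R-\varepsilon)I .$$
If $\mu>0$ and $p=0$, each $u_i$ can be taken to be the global minimizer of $F_i$.

*Proof:* Take a design from Lemma 5, with tolerance $\varepsilon/2$. Under full feedback, take a transparent one.

Let $\Gamma$ map the Hilbert space to $\mathbb R^n$ through $n$ independent isonormal Gaussian processes, scaled by $1/\sqrt n$. Thus $\Gamma$ preserves inner products in expectation, and orthogonal subspaces have independent images. Let $u_i,c_i,\bar d_i,v_i$ be the images of $U^iu,U^ic,U^id,U^iv$. Define
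$$F_i(x)=\frac\mu2\|x-c_i\|^2-\langle\bar d_i,x\rangle+\frac\ell2\Big(\frac{\langle v_i,x\rangle}{\|v_i\|}-\tau\Big)_+^2,\qquad\tau=\frac{Q_1}{\|v\|}. \tag{19}$$
The last term is omitted if $v=0$. These losses satisfy Assumption 1.

*The comparators.* Fix a small $\delta>0$. Let $\mathcal E$ be the event that all inner products among the $4I$ random vectors are within $\delta$ of their means. Chi-square tail bounds and polarization give $\Pr(\mathcal E^c)\le64I^2e^{-c_0n}$, where $c_0>0$ depends only on $\delta$ and the design.

Near these means, $F_i(u_i)$ and $\|\nabla F_i(u_i)\|^2$ are continuous functions of the inner products, and the functions do not depend on $i$. At the means, the argument of the positive part in (19) is
$$\frac{\langle v,e\rangle-Q_1}{\|v\|}=\frac{\|v\|}\ell .$$
There we have $2F_i(u_i)=-Q_0$ and $\|\nabla F_i(u_i)\|^2=\|\mu e-d+v\|^2=Q_2$. Thus, for small $\delta$, every outcome in $\mathcal E$ has $u_i\in\mathcal X$, satisfies the first two claims of the theorem, and satisfies
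$$-F_i(u_i)\ge\mathcal R-\varepsilon/2. \tag{20}$$

*The decisions.* Under gradient feedback, let $\tilde x_i$ be the decisions that the algorithm makes, with the same random seed, when the last term of (19) is deleted. Under full feedback, let $\tilde x_i=x_i$.

In the first case, $\tilde x_i$ depends only on the seed and on $(c_{i'},\bar d_{i'})_{i'<i}$. In the second case, it may also depend on $(v_{i'})_{i'<i}$. All these vectors are images of elements of $U^i\mathcal V$; for $v_{i'}$ this uses transparency. Since $U^id$ and $U^iv$ are orthogonal to $U^i\mathcal V$, the pair $(\bar d_i,v_i)$ is independent of $\tilde x_i$.

As $\|\tilde x_i\|\le R_0$, Gaussian tail bounds show that the event
$$\mathcal E'=\big\{|\langle\bar d_i,\tilde x_i\rangle|\le\delta\text{ and }|\langle v_i,\tilde x_i\rangle|\le\delta\text{ for all }i\big\}$$
fails with probability at most $4Ie^{-c_1n}$, for some $c_1>0$ independent of $I$ and $n$.

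Under gradient feedback, $\tau>0$. For small $\delta$, the last term of (19) therefore vanishes near $\tilde x_i$ on $\mathcal E\cap\mathcal E'$. By induction on $i$, the two runs receive the same feedback and $x_i=\tilde x_i$. Hence, in both feedback models, $F_i(x_i)\ge-\delta$ on $\mathcal E\cap\mathcal E'$. On all of $\mathcal E$, we have $F_i(x_i)\ge-(\|d\|+1)R_0$.

*Conclusion.* Choose $C$ so that both failure probabilities are at most $\delta$. For small $\delta$, we then have $\mathbb E[F_i(x_i)\mid\mathcal E]\ge-\varepsilon/2$. With (20), this gives $\mathbb E[\mathrm{RE}\mid\mathcal E]\ge(\mathcal R-\varepsilon)I$. The event $\mathcal E$ concerns only the instance, so some fixed instance in $\mathcal E$ has at least this expected regret.

If $\mu>0$ and $p=0$, apply the result with a smaller tolerance $\varepsilon'$. The global minimizer of $F_i$ is within $\sqrt{\varepsilon'}/\mu$ of $u_i$. Replacing $u_i$ by it cannot decrease the regret, and preserves the other claims when $\varepsilon'$ is small enough. ∎

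The losses in Theorem 2 satisfy Assumption 2 with $G=\sqrt{p+\varepsilon}+2LR$. Letting $\varepsilon\to0$ as $I\to\infty$ produces instances with profile $(\nu,p)$. If $\varepsilon$ decreases slowly enough, any dimensions with $n/\log I\to\infty$ suffice. Thus (5) and (6) are the exact dimension-free minimax values.

### C. Discussion on the Performance Bounds

#### 1) Losses Without Strong Convexity

**Corollary 1.** If $\mu=0$, then
$$\mathcal R_1(\Phi,p)=\mathcal R_\infty(\Phi,p)=A\sqrt p+\frac L2A^2,\qquad A=\int\sqrt\Phi .$$

*Proof:* Here $b_{\gamma,\xi}\le0$ and $a_{\gamma,\xi}\ge L+\gamma$, with equality in both at $\xi=L$. By Lemma 1, both values equal $\frac12\inf_\gamma\{p/\gamma+(L+\gamma)A^2\}$. ∎

#### 2) Optimizers with Zero Gradient

For $\Phi\neq0$, write $\alpha[\beta]$ for the value of $\alpha_\lambda$ at which $\beta_\lambda=\beta$.

**Corollary 2.** Let $\mu>0$, $\kappa=L/\mu$, and $\Phi\ne0$. Then
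$$\mathcal R_\infty(\Phi,0)=\frac L2\exp\int\log\Phi,$$
$$\frac{L+\mu}4\,\alpha\Big[\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\Big]\le\mathcal R_1(\Phi,0)\le\frac L2\,\alpha\Big[1-\frac1\kappa\Big]. \tag{21}$$

*Proof:* For $p=0$, the infimum in (6) is the limit as $\gamma\to0$. In this limit, $\beta=a/(a+b)\to0$ and $\lambda\to0$. By (7), $\Psi=a(1-\beta)(\lambda/\beta)\int(1-\sigma_\lambda)$. Monotone convergence gives
$$\lambda/\beta=\exp\int\log(\lambda e^{2\theta_\lambda})\to\exp\int\log\Phi .$$
If this limit is positive, then $\Phi>0$ almost everywhere and $\int(1-\sigma_\lambda)\to1$. If it is zero, then $\Psi\to0$. This proves the first claim.

For the upper bound in (21), take $\xi=\ell$ and $\gamma\to0$. Then $a\to L$ and $a/(a+b)\to1-1/\kappa$, and Lemma 1(iii) applies.

For the lower bound, (4) gives $a\ge(L+\mu)/2+\ell^2/(4\xi)$ and $b\le\mu L/\xi$. At $\beta_\lambda=\ell^2/(L+\mu)^2$, (9) gives $\chi_\lambda\le\ell^2\alpha_\lambda/(4\mu L)$. Hence $a\alpha_\lambda-b\chi_\lambda\ge(L+\mu)\alpha_\lambda/2$. ∎

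#### 3) When Sublinear Regret Is Possible

**Corollary 3.** For every $p\ge0$, we have $\mathcal R_1(\Phi,p)=0$ if and only if $\nu$ is singular. The same holds for $\mathcal R_\infty$ when $p>0$ or $\mu=0$.

*Proof:* A singular $\nu$ has $\Phi=0$, so both values vanish. Suppose $\Phi\neq0$. The values are nondecreasing in $p$, so Corollaries 1 and 2 leave only $\mathcal R_\infty$ with $p,\mu>0$. By (9), a small $\lambda$ satisfies $\mu^2\chi_\lambda\le p$ and $\mu\chi_\lambda\le L\alpha_\lambda/2$. Then (6) is at least $L\alpha_\lambda/4>0$. ∎

Sublinear path length is therefore only one way to obtain sublinear regret. It forces $\nu$ to be concentrated at frequency zero, whereas any singular spectrum suffices.

#### 4) Two Fading Spectra

**Corollary 4.** Let $\mu>0$, $\kappa\ge2$, and $p=0$.

(i) *Band-limited spectrum.* Suppose $\Phi=P/\Omega$ on a set of normalized measure $\Omega\in(0,1)$, and $\Phi=0$ elsewhere. Then $\mathcal R_\infty=0$. If $\kappa\Omega\ge1$, then $\mathcal R_1\asymp LP\Omega$. As $\kappa\Omega\to0$,
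$$\mathcal R_1=LP\Omega\,e^{-\Theta(1/(\kappa\Omega))}.$$

(ii) *Gauss–Markov spectrum.* Suppose $r_k=P\rho^{|k|}$ with $0\le\rho<1$. Then $\mathcal R_\infty=LP(1-\rho^2)/2$ and
$$\mathcal R_1\asymp LP(1-\rho^2)\log^2\Big(e+\min\Big\{\kappa,\frac1{1-\rho}\Big\}\Big).$$

*Proof:* Corollary 2 gives $\mathcal R_\infty$. Write $\bar\theta=\int\theta_\lambda=\frac12\log(1/\beta_\lambda)$, so that $\alpha_\lambda=4\lambda\sinh^2\bar\theta$. Both values of $\beta$ in (21) have $\bar\theta\asymp1/\kappa$.

In case (i), $\theta_\lambda=\bar\theta/\Omega$ on the band. Hence $\alpha_\lambda=(P/\Omega)\sinh^2\bar\theta/\sinh^2(\bar\theta/\Omega)$, and the claims follow from (21).

In case (ii), $\Phi=P(1-\rho^2)/|1-\rho e^{j\omega}|^2$ and $|1-\rho e^{j\omega}|\asymp1-\rho+|\omega|$. Put $s=\sqrt{P(1-\rho^2)/(4\lambda)}$. This is bounded by an absolute constant, because $\bar\theta\ge\operatorname{arcsinh}(s/2)$. Therefore
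$$\bar\theta\asymp\int_0^\pi\log\Big(1+\frac s{1-\rho+\omega}\Big)d\omega\asymp s\log\Big(e+\frac1{s+1-\rho}\Big).$$
Thus $1/\kappa$ lies between constant multiples of $s$ and $\sqrt s$, so $\log(e+1/s)\asymp\log(e+\kappa)$. Substituting into $\alpha_\lambda\asymp P(1-\rho^2)(\bar\theta/s)^2$ and using (21) completes the proof. ∎

**Remark 2.** The formula also implies a squared-path-length bound. Let $\varsigma^2=2(r_0-r_1)$ be the mean squared step of the comparators. Applying the triangle inequality to $(h_k)_{k\le0}$ and $(h_{k-1})_{k\le0}$ gives $\sqrt{\alpha_\lambda+\chi_\lambda}\le\sqrt{\chi_\lambda}+\varsigma$. Hence $\Psi(a,b)\le\varsigma^2a(a+b)/b$ for $a,b>0$, and $\mathcal R_1(\Phi,0)\le L\kappa\varsigma^2/2$. For the Gauss–Markov spectrum, Corollary 4 replaces the factor $\kappa$ by $O(\log^2\kappa)$.

## V. Application to Massive MIMO Precoding

In the network virtualization problem of [1], the decision is a precoding matrix $V$. The slot loss is $f_t(V)=\|H_tV-D_t\|_F^2$, where $H_t$ is the channel and $D_t$ is the demand of the service providers. The peak and average power limits give
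$$\mathcal X_0=\{V:\|V\|_F^2\le P_{\max}\},\qquad\mathcal X=\{V:\|V\|_F^2\le\bar P\}.$$
We identify complex matrices with real vectors. Every projection in ASP is then a rescaling.

Suppose that $\|H_t\|_F\le H_{\max}$, that the demands are bounded, and that $T_i\le T_{\max}$. Assumptions 1 and 2 hold with $\mu=0$ and $L=2H_{\max}^2T_{\max}$. Allowing $\mu=0$ matters here, because $F_i$ is not strongly convex when the antennas outnumber the channel rows reported in a period.

**Corollary 5.** In this setting, ASP with gradient feedback meets both power limits in every period.

(i) Against any precoder sequence in $\mathcal X$ with profile $(\nu,p)$,
$$\limsup_{I\to\infty}\mathrm{RE}/I\le A\sqrt p+H_{\max}^2T_{\max}A^2 .$$

(ii) Suppose that all periods have the same length and reporting pattern, and that $(H_t,D_t)$ is almost periodic in the sense of Bohr. Then the regret against the per-period optimal precoders is $o(I)$.

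*Proof:* Part (i) follows from Theorem 1 and Corollary 1.

For (ii), let $u_i$ minimize $F_i(V)+\varepsilon\|V\|_F^2$ over $\mathcal X$. This minimizer is a continuous function of the channels and demands of period $i$. Hence $(u_i)$ is almost periodic, and its spectral measure is discrete. Theorem 1, with $p=G^2$, gives regret at most $o(I)$ against $(u_i)$. Finally, $F_i(u_i)\le\min_{\mathcal X}F_i+\varepsilon\bar P$, and $\varepsilon>0$ is arbitrary. ∎

Part (ii) covers channels with finitely many paths and constant Doppler shifts, when the demands depend continuously on the channel. The path length may grow linearly, and ASP needs neither the number of paths nor their shifts.

## VI. Conclusions

For smooth convex and strongly convex losses, we have determined the dimension-free minimax dynamic regret per period as a function of the power spectrum of the comparators and their mean squared gradient. Under gradient feedback, one algorithm attains this value for all spectra without violating the constraints. The value is zero exactly for singular spectra.

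The results have three limits. They concern the limit of $\mathrm{RE}/I$, so they give no sharp growth order when that limit is zero. The lower bound needs a dimension logarithmic in the horizon, and we have shown that it holds against the per-period optimizers themselves only when $\mu>0$ and $p=0$. Finally, when $\mu>0$, a finite number of additional gradient steps per period gives a value between $\mathcal R_\infty$ and $\mathcal R_1$, which we have not determined.
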